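# Limits of Capture in Matrix Sensing: One Extra Rank Shrinks the Worst-Case Basin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eftekhari and Zygalakis studied when gradient flow recovers a planted positive semidefinite matrix from a low-rank initialization in a "capture neighborhood". We determine how large this neighborhood can be, in the worst case over sensing operators with a large restricted condition number $\kappa$. Let the planted matrix have rank $r$ and smallest nonzero eigenvalue $\lambda$. At initialization rank $r$, the largest initial test error that guarantees recovery from almost every initialization is $(4+o(1))\lambda/\kappa$. At rank $r+1$ it falls to $\Theta(\lambda/\kappa^2)$. More generally, at rank $k$ it is $\Theta(\lambda\sqrt{\kappa^2+k-r}/\kappa^3)$ for $1\le k-r\le cr\kappa^4$, where $c$ is an absolute constant. In our examples the flow starts at the exact planted factor with small columns appended, and its test error grows by a factor of order $\kappa$. We also find the order of the radius in training error. For fixed $k$, no polynomial-time algorithm improves its exponent of $\kappa$, unless $\mathsf{NP}=\mathsf{RP}$.

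## 1 Introduction

Matrix sensing is a standard model for studying how initialization shapes the outcome of training [1, 2]. A positive semidefinite (PSD) matrix $X^\natural\in\mathbb R^{d\times d}$ of rank $r$ is observed through linear measurements $b=\mathcal A(X^\natural)$. One then runs gradient flow on the square of the *training error* $\|\mathcal A(UU^\top)-b\|_2$, hoping that the *test error* $\|UU^\top-X^\natural\|_F$ vanishes too.

Eftekhari and Zygalakis [1] singled out the rank $k$ of the initialization as a decisive parameter. Their theorem assumes that $\mathcal A$ is injective on matrices of rank at most $2k$, with a constant $\alpha$, and that a manifold condition holds. It gives recovery whenever the initial training or test error is small enough. The condition number $\kappa=\|\mathcal A\|/\alpha$ may be arbitrarily large.

How small must the initial error be, and how does the answer depend on $k$? Excess rank is known to slow the flow down [3], but at fixed $\kappa$ it also eliminates spurious minima [10]. One might therefore expect it to enlarge the capture neighborhood. The following example shows otherwise.

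**Example 1.1 (One extra column).** Let $d=3$ and $X^\natural=e_1e_1^\top$. For large $h$, define six measurements of a symmetric matrix $E$ by
$$\|\mathcal A(E)\|_2^2=E_{11}^2+E_{13}^2+(hE_{33}-3E_{13})^2+(hE_{22}-8E_{13})^2+2h^2E_{12}^2+2h^2E_{23}^2 .$$
This operator is injective, and $\kappa$ is of order $h$. Every rank-one initialization with test error below a constant multiple of $1/h$ recovers $X^\natural$.

Now start at $U_0=[\,e_1,\ (11/h)e_2\,]$, whose test error is only $121/h^2$. The flow can reduce the fourth term by shrinking the second column or by tilting the first, and it does both. The tilt carries the first column over a barrier. The flow ends at a spurious local minimum with test error of order $1/h$. Small perturbations of $U_0$ fail as well. This is the smallest case of the construction in Appendix C.

### 1.1 Contributions

Our main finding is informally the following.

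> *With excess initialization rank, gradient flow can permanently amplify a very small test error by a factor of order $\kappa$, which is the most that monotonicity of the training error allows.*

**Theorem 1.2 (Main result, simplified).** *Let $\lambda$ be the smallest nonzero eigenvalue of $X^\natural$, and let $\kappa$ be large. In the worst case over instances, the largest initial test error below which almost every rank-$k$ initialization recovers $X^\natural$ is*
$$(4+o(1))\frac{\lambda}{\kappa}\quad\text{if }k=r,\qquad\qquad \Theta\Big(\frac{\lambda\sqrt{\kappa^2+k-r}}{\kappa^3}\Big)\quad\text{if }1\le k-r\le cr\kappa^4 .$$
*In the second case, the corresponding training error is $\Theta(\alpha\lambda\sqrt{\kappa^2+k-r}/\kappa^2)$. The constant $c$ and the implied constants are absolute.*

Three comments help to place this result.

- One extra unit of rank costs a factor of order $\kappa$ in test error. The loss is not recouped until $k-r$ is of order $\kappa^4$.
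- The range of $k$ is optimal up to the constant $c$. For $k-r>r\kappa^4/4$, almost every initialization succeeds [10].
- For fixed $k$, the training-error radius $\alpha\lambda/\kappa$ also limits other methods. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm enlarges it by any fixed power of $\kappa$ (Section 5).

## 2 Objective and Assumptions

Let $\mathcal A(E)=(\langle A_i,E\rangle)_{i\le m}$ with symmetric $A_i$, and let $b=\mathcal A(X^\natural)$. Set $G(U)=\frac14\|\mathcal A(UU^\top)-b\|_2^2$ and consider
$$\dot U=-\nabla G(U)=-\mathcal A^*\big(\mathcal A(UU^\top)-b\big)\,U,\qquad U(0)=U_0\in\mathbb R^{d\times k}.\tag{flow}$$
Using $k$ columns loses no generality. A wider initialization of rank $k$ can be written as $U_0O$ with $OO^\top=I_k$, and its trajectory is $U(t)O$.

**Assumption 2.1.** Let $1\le r\le k\le d$, $0<\alpha\le\beta$ and $\lambda>0$.

1. (Model.) $X^\natural$ is PSD, has rank $r$, and has smallest nonzero eigenvalue $\lambda$.
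2. (Restricted injectivity.) $\|\mathcal A(E)\|_2\ge\alpha\|E\|_F$ for all symmetric $E$ of rank at most $2k$.
3. (Boundedness.) $\|\mathcal A(E)\|_2\le\beta\|E\|_F$ for all symmetric $E$.

Throughout, we write
$$\kappa:=\frac\beta\alpha,\qquad \rho_k:=\frac{\sqrt{\kappa^2+k-r}}{\kappa^2}.$$

**Definition 2.2 (Capture radii).** An initialization is *captured* if $U(t)U(t)^\top\to X^\natural$. Fix $\alpha,\beta,\lambda,r,k$. Let $R_{\rm test}$ be the supremum of all $R$ with this property: in every instance of Assumption 2.1, in any dimension, Lebesgue-almost every $U_0$ with test error below $R$ is captured. Define $R_{\rm train}$ in the same way, using the training error.

Our objective is to determine these radii. Boundedness gives at once
$$R_{\rm train}\le\beta R_{\rm test}.\tag{1}$$

## 3 Main Result

We begin with the guarantees. Section 4 explains which parts of them are known.

**Proposition 3.1 (Capture).** *Suppose that Assumption 2.1 holds.*

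1. *Every $U_0$ with training error below $\alpha\lambda/\kappa$ is captured. So is almost every $U_0$ with training error below $\alpha\lambda\rho_k$.*
2. *If $k-r>r\kappa^4/4$, almost every $U_0$ is captured.*
3. *If $k=r$, every $U_0$ with test error at most $4\lambda/(\kappa+8)$ is captured.*

The main result shows how little room remains for improvement.

**Theorem 3.2 (Escape, main result).** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$ and $1\le k-r\le cr\kappa^4$. Then there are an instance of Assumption 2.1 with $d\le k+r$ and a rank-$k$ initialization $U_0=[U^\natural,W]$ such that:*

1. *$\|\mathcal A(E)\|_2\ge\alpha\|E\|_F$ for all symmetric $E$, whatever their rank;*
2. *$U^\natural U^{\natural\top}=X^\natural$, and $U_0$ has test error at most $C\lambda\rho_k/\kappa$;*
3. *from every point in a neighborhood of $U_0$, the flow converges to a limit with test error at least $\lambda\rho_k/2$.*

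*Consequently, in this range,*
$$\frac{\lambda\rho_k}{\kappa}\le R_{\rm test}\le C\,\frac{\lambda\rho_k}{\kappa},\qquad \alpha\lambda\rho_k\le R_{\rm train}\le C\alpha\lambda\rho_k .$$
*For $k=r$, in contrast, $R_{\rm test}=(4+o(1))\lambda/\kappa$ as $\kappa\to\infty$.*

**Remark 3.3 (Proof outline).** We design an operator for which the flow preserves an affine space of dimension at most four. The extra columns form two groups. The first group pushes the planted columns over a barrier. The second starts arbitrarily small and then grows until the limit is stable in all directions. This division is what gives the sharp dependence on $k$. When $k-r\gg\kappa^2$, starting every extra column at its final size would cost a further factor of order $\kappa$ in initial test error.

**Remark 3.4 (Comparison with [1]).** Theorem 3.2 of [1] asks for training error below $\sigma_m(\mathcal M_b)\sigma_{\min}(\mathcal M_b)\alpha/(4\beta)$, or test error below this quantity divided by $\beta$. Here $\mathcal M_b$ is the set of bounded interpolating factors. The first parameter is the least $m$th singular value of the Jacobian on $\mathcal M_b$, and the second is the least nonzero singular value of a factor in $\mathcal M_b$.

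The manifold condition says that $\sigma_m(\mathcal M_b)>0$. It fails when $X^\natural$ has exact rank $r<k$ and $\alpha>0$. Indeed, $\mathcal A$ is injective on symmetric matrices whose lower right $(d-k)\times(d-k)$ block vanishes, so $m\ge dk-\binom k2$. But the Jacobian at a planted factor has rank at most $dr-\binom r2$. In [1], $X^\natural$ is perturbed to a higher rank. We instead drop the condition, and our examples do not satisfy it.

If the two parameters are replaced by their natural scales $\alpha\sqrt\lambda$ and $\sqrt\lambda$, the thresholds of [1] become $\alpha\lambda/(4\kappa)$ and $\lambda/(4\kappa^2)$. For large $\kappa$, both have the optimal order when $r<k\le r+\kappa^2$.

**Remark 3.5 (Truncation).** Replacing $U_0U_0^\top$ by its best rank-$r$ approximation at most doubles the test error. After this truncation, any initialization with test error at most $2\lambda/(\kappa+8)$ is captured. The lost factor of $\kappa$ is thus due to the initialization rank alone.

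**Remark 3.6 (Scope).** The lower bounds on capture hold for all operators in Assumption 2.1. The examples are worst-case, and we make no claim that Gaussian operators behave like them. We have not optimized $c$ and $C$. For $cr\kappa^4<k-r\le r\kappa^4/4$ we prove only the lower bounds on the radii.

## 4 Related Work

Most earlier results use the restricted isometry constant, which corresponds to $\delta=(\kappa^2-1)/(\kappa^2+1)$. For $k>r$ and arbitrary $\delta<1$, the closest result we know is Theorem 4 of G. Zhang, Fattahi and R. Y. Zhang [9]. It implies the following.

**Theorem 4.1 (State of the art, simplified).** *Under Assumption 2.1, as $\kappa\to\infty$, no stationary point of $G$ has a positive training error below $(\sqrt2-o(1))\alpha\lambda/\kappa$.*

The first sentence of Proposition 3.1(1) is therefore known up to its constant. Through (1), Theorem 4.1 gives a test-error radius of order $\lambda/\kappa^2$ for every $k$. It does not say whether (1) is wasteful, or whether the radii change with $k$. Theorem 3.2 answers both questions.

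For $k=r$, Proposition 3.1(3) refines the Procrustes argument of Tu et al. [4]. A region of the same order appears in Park et al. [5]. Bi, H. Zhang and Lavaei [6] prove convergence for general losses from test error $2(\sqrt2-1)(1-\delta)\lambda$, which is of order $\lambda/\kappa^2$. We include $k=r$ as a baseline.

The works [7, 8] locate spurious stationary points near $X^\natural$. Their location does not determine the basin of the flow. Lemma A.1 shows that they remain at distance at least $\lambda/\kappa$ for every $k$, while the basin can be $\kappa$ times narrower. That lemma uses the compressed matrix $QX^\natural Q$ from [8] and a second-order test in the spirit of R. Y. Zhang [10]. Proposition 3.1(2) is a slightly weaker form of the sharp global threshold in [10].

McRae and R. Y. Zhang [11] show that a larger search rank can worsen the landscape of the matrix LASSO. The effect studied here is dynamical, and occurs with the same $\alpha,\beta$ at all ranks.

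## 5 Other Algorithms for Matrix Sensing

A preconditioned gradient method converges linearly from training error of order $\alpha\lambda/\kappa$ [9]. Could a different algorithm work from much further away?

**Theorem 5.1 (Hardness just outside the capture neighborhood).** *Fix $k\ge1$ and $\gamma\in(0,1)$. Consider rational inputs $(\mathcal A,b,\alpha,\beta,U_0)$ that are promised to satisfy Assumption 2.1 with $r=1$, where $U_0$ has rank $k$ and*
$$\|\mathcal A(U_0U_0^\top)-b\|_2\le\kappa^{\gamma}\cdot\frac{\alpha\lambda}{\kappa}.$$
*Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm returns, with probability at least $2/3$ on every such input, a matrix within Frobenius distance $\lambda/\kappa$ of $X^\natural$. This holds even if $\kappa$ is bounded by a polynomial in $d$ that depends on $k$ and $\gamma$.*

These inputs have test error at most $\lambda\kappa^{\gamma-1}$, so the exponent in Remark 3.5 is optimal in the same sense.

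The proof encodes a Boolean system by moment matrices. Guruswami, Ren and Tang [12] use moment matrices to obtain rank gaps over finite fields. We need a quantitative gap in singular values over the reals, followed by a rescaling that supplies the warm start.

## A Geometry of the Stationary Points

Rescaling $\mathcal A$, or rescaling $U$ and $X^\natural$ consistently, changes only the speed of the flow. In Appendices A and B we may therefore take $\alpha=\lambda=1$ and $\beta=\kappa$ in the proofs. From now on, $p:=k-r$.

**Lemma A.1 (Spurious stationary points are far away).** *Under Assumption 2.1, let $\nabla G(U)=0$ and $UU^\top\ne X^\natural$. Then $U$ has test error at least $\lambda/\kappa$. If also $\nabla^2G(U)\succeq0$, then its test error is at least $\lambda\rho_k$, and $p\le r\kappa^4/4$.*

*Proof.* Put $X=UU^\top$, $E=X-X^\natural$ and $S=\mathcal A^*\mathcal A(E)$. Let $\nu=\|\mathcal A(E)\|_2$, so that $\nu\ge\|E\|_F>0$. Let $P$ be the orthogonal projection onto the range of $U$. Set $Q=I-P$, $N=QX^\natural Q$ and $\tau=\operatorname{tr}N$.

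Stationarity means $SU=0$, so $S=QSQ$. Hence
$$\nu^2=\langle S,E\rangle=-\langle S,N\rangle=-\langle\mathcal A(E),\mathcal A(N)\rangle\le\kappa\nu\tau.\tag{2}$$

Let $\sigma$ be the $k$th largest eigenvalue of $X$. Since $PX^\natural P$ has rank at most $r$, the Eckart–Young theorem gives $\|EP\|_F^2\ge\|X-PX^\natural P\|_F^2\ge p\sigma^2$. Since $(X^\natural)^2\succeq X^\natural$, we have $\|EQ\|_F^2=\|X^\natural Q\|_F^2\ge\tau$. Also $\|EQ\|_F^2\ge\|N\|_F^2\ge\tau^2/r$. Thus
$$\nu^2\ge\|E\|_F^2\ge\max(\tau,\tau^2/r)+p\sigma^2.\tag{3}$$
By (2) and (3), $\nu^2\ge\tau\ge\nu/\kappa$. Hence $\nu\ge1/\kappa$ and $\|E\|_F^2\ge\tau\ge\kappa^{-2}$, which is the first claim.

Now suppose the Hessian is PSD. By (2), $S$ has a unit eigenvector $q$ with eigenvalue at most $-\nu^2/\tau$, and $q$ is orthogonal to the range of $U$. Choose a unit vector $z$ with $\|Uz\|^2=\sigma$, and let $\Delta=qz^\top$. Then
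$$0\le\nabla^2G(U)[\Delta,\Delta]=\tfrac12\|\mathcal A(U\Delta^\top+\Delta U^\top)\|_2^2+\langle S,\Delta\Delta^\top\rangle\le\kappa^2\sigma-\nu^2/\tau .$$
So $\sigma\ge\nu^2/(\kappa^2\tau)\ge\kappa^{-2}$, and (3) gives $\|E\|_F^2\ge\kappa^{-2}+p\kappa^{-4}=\rho_k^2$. It also gives
$$\nu^2\ge\frac{\tau^2}{r}+\frac{p\nu^4}{\kappa^4\tau^2}\ge\frac{2\nu^2}{\kappa^2}\sqrt{\frac pr},$$
so that $p\le r\kappa^4/4$. ∎

## B Proof of Proposition 3.1

The training error does not increase along the flow, so every trajectory is bounded by restricted injectivity. A bounded gradient trajectory of an analytic function converges to a stationary point [13]. As in [1], every trajectory therefore has a stationary limit.

We also use [14, Theorem 2]. For a $C^1$ self-map with everywhere invertible derivative, it states that only a null set of orbits converge to fixed points having an eigenvalue of modulus greater than one. The time-one map of the flow qualifies, and its derivative at a stationary point is $\exp(-\nabla^2G)$. Thus, for almost every $U_0$, the limit has a PSD Hessian.

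The test error of the limit is at most the initial training error divided by $\alpha$. Parts (1) and (2) now follow from Lemma A.1.

For part (3), let $V\in\mathbb R^{d\times r}$ be a factor of $X^\natural$ nearest to $U$. Set
$$\Delta=U-V,\qquad D=\|\Delta\|_F,\qquad T=V\Delta^\top+\Delta V^\top,\qquad N=\Delta\Delta^\top .$$
Optimality of $V$ makes $V^\top\Delta$ symmetric. Hence $\|T\|_F^2=2\|V\Delta^\top\|_F^2+2\|V^\top\Delta\|_F^2\ge2D^2$. Also $\|N\|_F\le D^2$ and $UU^\top-X^\natural=T+N$. We compute
$$2\langle\nabla G(U),\Delta\rangle=\langle\mathcal A(T+N),\mathcal A(T+2N)\rangle=\|\mathcal A(T+\tfrac32N)\|_2^2-\tfrac14\|\mathcal A(N)\|_2^2 .$$
The matrix $T+\frac32N$ has rank at most $2r$. So this expression is positive whenever $\sqrt2D-\frac32D^2>\frac\kappa2D^2$, that is, whenever
$$0<D<D_*:=\frac{2\sqrt2}{\kappa+3}.$$
Along the flow, the upper right Dini derivative of $D^2$ is at most $-2\langle\nabla G,\Delta\rangle$. If $D<D_*$ initially, then $D$ never increases, and the stationary limit has $D=0$.

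Finally, let $e\le4/(\kappa+8)$ be the initial test error. By [4, Lemma 5.4], $D^2\le e^2/(2(\sqrt2-1))\le1.21e^2$. Therefore
$$\sqrt2D\le\|T\|_F\le e+1.21e^2\le\frac{4(\kappa+12.84)}{(\kappa+8)^2}<\frac4{\kappa+3},$$
so $D<D_*$. ∎

## C Proof of Theorem 3.2

Take $\lambda=1$ and suppose first that $p\ge1$.

**Parameters.** Let $\varepsilon_0\le1/20$ and $\eta\le1/2$ be the positive absolute constants supplied by Lemma C.1 below. Define
$$h=\frac{\eta\kappa}{169},\qquad \ell=\Big\lceil\frac p{h^2}\Big\rceil,\qquad j=\Big\lceil\frac{\ell}{\varepsilon_0^2h^2}\Big\rceil,\qquad \varepsilon=\frac1h\sqrt{\frac\ell j}.$$
Choose $C$ large and $c$ small, so that the hypotheses give $\varepsilon_0^2h^2\ge2$ and $p\le r\varepsilon_0^2h^4/2$. Then $\ell\le1+p/h^2\le r\varepsilon_0^2h^2$, and hence
$$1\le j\le r,\qquad j\le\ell\le p\le\ell h^2,\qquad 1/h\le\varepsilon\le\varepsilon_0,\qquad j\varepsilon^2=\ell/h^2.\tag{4}$$
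Let $d=k+j$ and $X^\natural=\sum_{i\le r}e_ie_i^\top$. Partition $\{r+1,\dots,k\}$ into sets $I$ and $J$ with $|I|=\ell$, and put $\mu=\eta^2\min(1,|J|/\ell)$. If $J$ is empty, omit everything below that refers to it.

**The operator.** Let $\mathcal V$ be the span of the five mutually orthogonal matrices
$$\sum_{i\le j}e_ie_i^\top,\quad\sum_{i\le j}(e_ie_{k+i}^\top+e_{k+i}e_i^\top),\quad\sum_{i\le j}e_{k+i}e_{k+i}^\top,\quad\sum_{i\in I}e_ie_i^\top,\quad\sum_{i\in J}e_ie_i^\top .$$
Write a symmetric $E$ as a combination of these, with coefficients $a_1,\dots,a_5$, plus a remainder $E^\perp\perp\mathcal V$. Then
$$\|E\|_F^2=j(a_1^2+2a_2^2+a_3^2)+\ell a_4^2+|J|a_5^2+\|E^\perp\|_F^2 .$$
Define $\mathcal A$ through the sum of squares
$$\|\mathcal A(E)\|_2^2=j\Big[a_1^2+a_2^2+\big(\tfrac{a_3}{\varepsilon}-3a_2\big)^2+(\varepsilon h^2a_4-8a_2)^2+\mu(\varepsilon h^2a_5-8a_2)^2\Big]+h^2\|E^\perp\|_F^2.\tag{5}$$

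To bound its condition number, let $\mathcal A_0$ be obtained by deleting the terms $-3a_2$ and $-8a_2$. By (4),
$$\|\mathcal A_0(E)\|_2^2=j\big(a_1^2+a_2^2+\tfrac{a_3^2}{\varepsilon^2}\big)+h^2\ell a_4^2+\eta^2h^2\min(\ell,|J|)a_5^2+h^2\|E^\perp\|_F^2,$$
and this lies between $\eta^2\|E\|_F^2$ and $h^2\|E\|_F^2$.

We have $\mathcal A=(\mathrm{Id}-L)\mathcal A_0$, where $L$ sends the second measurement to the next three with weights $3$, $8$ and $8\sqrt\mu$. Since $L^2=0$ and $\|L\|\le12$, both $\mathrm{Id}-L$ and its inverse have norm at most $13$. Thus
$$\tfrac{\eta}{13}\|E\|_F\le\|\mathcal A(E)\|_2\le13h\|E\|_F .$$
Multiplying $\mathcal A$ by $13\alpha/\eta$ gives Assumption 2.1 and item (1). This only rescales time, so we continue with (5).

**An invariant family.** Consider the matrices $U$ whose $i$th column is
$$(1+\varepsilon u)e_i+\varepsilon xe_{k+i}\ \ (i\le j),\qquad e_i\ \ (j<i\le r),\qquad \tfrac whe_i\ \ (i\in I),\qquad\tfrac vhe_i\ \ (i\in J).$$
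Write $\theta=(u,x,w)$ and $\xi=(1+\varepsilon u)x$. The error $UU^\top-X^\natural$ lies in $\mathcal V$, with
$$a_1=(1+\varepsilon u)^2-1,\quad a_2=\varepsilon\xi,\quad a_3=\varepsilon^2x^2,\quad a_4=w^2/h^2,\quad a_5=v^2/h^2.\tag{6}$$
Hence $4G=j\varepsilon^2\Psi$, where
$$\Psi=\Phi_\varepsilon(\theta)+\mu(v^2-8\xi)^2,\qquad \Phi_\varepsilon=(2u+\varepsilon u^2)^2+\xi^2+(x^2-3\xi)^2+(w^2-8\xi)^2 .$$

By (5), $\mathcal A^*\mathcal A$ preserves $\mathcal V$. For $S\in\mathcal V$, the matrix $SU$ is tangent to this affine family. The family is therefore invariant under the flow. By (4), its induced metric is $j\varepsilon^2\big(du^2+dx^2+dw^2+(|J|/\ell)\,dv^2\big)$, so the flow reads
$$\dot\theta=-\tfrac14\nabla_\theta\Psi,\qquad \dot v=-\frac{\mu\ell}{|J|}\,v\,(v^2-8\xi).\tag{7}$$

Let $U_0$ correspond to $\theta=(0,0,11)$ and a value $v_0\in(0,1]$ with $|J|v_0^4\le1$. It has rank $k$, and its first $r$ columns factor $X^\natural$. Its test error is at most
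$$\frac{122\sqrt\ell}{h^2}\le\frac{122\sqrt{h^2+p}}{h^3}\le C\,\frac{\rho_k}{\kappa}.$$
This proves item (2). The next two lemmas describe the limit of the flow.

**Lemma C.1 (The flow crosses the barrier).** *If $\varepsilon_0$ and $\eta$ are small enough absolute constants, this solution of (7) converges to a strict local minimizer $(\bar\theta,\bar v)$ of $\Psi$. There, $\bar w=\bar v=(8\bar\xi)^{1/2}$. In a neighborhood of it, $|u|\le1$, $9/4\le x\le3$ and $2\le\xi\le3$.*

**Lemma C.2 (The limit is stable).** *Let $\bar U$ be the corresponding factor. Then $\bar X=\bar U\bar U^\top$ is a strict local minimizer of $\|\mathcal A(X)-b\|_2$ among all PSD matrices of rank at most $k$.*

Since $\bar\xi\neq0$, we have $\bar X\ne X^\natural$. Since $\bar U$ is a local minimizer of $G$, Lemma A.1 gives $\|\bar X-X^\natural\|_F\ge\rho_k$.

Take a closed ball around $\bar X$, of radius at most $\rho_k/2$, in which $\bar X$ is the unique minimizer in Lemma C.2. By compactness, the least training error $\nu_*$ among PSD matrices of rank at most $k$ on its boundary exceeds that of $\bar X$. Let $\mathcal O$ consist of all $U$ with $UU^\top$ in the open ball and training error below $\nu_*$.

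The set $\mathcal O$ is open and forward invariant. The trajectory from $U_0$ enters it in finite time. By continuous dependence, so do all trajectories from a neighborhood of $U_0$. This proves item (3).

Items (2) and (3) bound $R_{\rm test}$ from above. Proposition 3.1(1) bounds $R_{\rm train}$ from below. Inequality (1) supplies the other two bounds.

**The case $k=r$.** Use (5) with $j=1$ and $h=1/\varepsilon$, deleting the two squares that contain $a_4$ and $a_5$, and the variables $w,v$. Then $\Phi_0=4u^2+f(x)$, where
$$f(x)=x^2+(x^2-3x)^2,\qquad f'(x)=2x(x-2)(2x-5),\qquad f''(5/2)=5.\tag{8}$$
From $u=0$ and any fixed $x_0\in(2,5/2)$, the gradient flow of $\Phi_0$ converges to the nondegenerate minimizer $(0,5/2)$. Step 2 of Appendix D, Appendix E and the trapping argument above now apply unchanged, with $\varepsilon_0$ depending on $x_0$. A neighborhood of this initialization is therefore not captured. Its test error is $(\sqrt2x_0+o(1))\varepsilon$ as $\varepsilon\to0$.

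Here $|a_3|\le4\varepsilon\|\mathcal A(E)\|_2$, so
$$(2+16\varepsilon^2)^{-1/2}\|E\|_F\le\|\mathcal A(E)\|_2\le(\varepsilon^{-1}+3)\|E\|_F .$$
For large $\kappa$, choose a small $\varepsilon$ for which the ratio of these two constants equals $\kappa$. Then $\varepsilon=(\sqrt2+o(1))/\kappa$, which gives $R_{\rm test}\le(2x_0+o(1))/\kappa$. Let $x_0\downarrow2$ and combine with Proposition 3.1(3). ∎

## D Proof of Lemma C.1

**Step 1: the unperturbed system.** With $f$ as in (8), we have $\Phi_0=4u^2+f(x)+(w^2-8x)^2$. Consider $\dot\theta=-\frac14\nabla\Phi_0$, started at $(0,0,11)$. Then $u\equiv0$. Writing $g=w^2-8x$, the other equations are
$$4\dot x=16g-f'(x),\qquad\dot w=-wg .$$
On $[0,9/4]$ we have $f'\le10$. So, as long as $0\le x\le9/4$ and $w^2\ge20$,
$$g\ge2,\qquad4\dot x\ge11g,\qquad\tfrac{d}{dt}\log w^2=-2g\ge-\tfrac8{11}\dot x .$$
During this period $w^2\ge121e^{-18/11}>23$. Thus $x$ reaches $9/4$ in finite time, with $w^2>20$.

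The region $\{x\ge9/4,\ w\ge\sqrt{18}\}$ is forward invariant. On the edge $x=9/4$ we have $g\ge0$ and $f'<0$, so $\dot x>0$. On the other edge we have $g\le0$, so $\dot w\ge0$. The only stationary point in this region is $\theta_*=(0,5/2,\sqrt{20})$. Since $\Phi_0$ is coercive, the trajectory converges to $\theta_*$. By (8), $\nabla^2\Phi_0(\theta_*)\succ0$.

**Step 2: a uniform perturbation.** Choose a closed ball $\mathcal B$ centered at $\theta_*$ on which $\nabla^2\Phi_0\succ0$, $|u|\le1$, $2.4\le x\le2.6$ and $w>0$. Choose $\omega>0$ with $\Phi_0\ge\Phi_0(\theta_*)+3\omega$ on $\partial\mathcal B$. Fix a time $t_0$ at which the unperturbed trajectory is in the interior of $\mathcal B$ and has $\Phi_0\le\Phi_0(\theta_*)+\omega$. Fix also a compact neighborhood $\mathcal N$ of its path on $[0,t_0]$. None of these choices depends on the parameters of the instance.

While the solution of (7) has $\theta\in\mathcal N$, the sign of $\dot v$ gives $v^2\le\max(1,8\sup_{\mathcal N}|\xi|)$. This is bounded by an absolute constant, whatever the rate $\mu\ell/|J|$. The equation for $\theta$ thus differs from the unperturbed one by $O(\varepsilon+\eta^2)$. By Grönwall's inequality, the two paths differ by $O(\varepsilon+\eta^2)$ on $[0,t_0]$.

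For small absolute $\varepsilon_0$ and $\eta$, it follows that $\theta(t_0)\in\mathcal B$ and
$$\Psi(\theta(t_0),v(t_0))<\Phi_0(\theta_*)+2\omega<\min_{\partial\mathcal B}\Phi_\varepsilon .$$
We may also assume that $\nabla^2\Phi_\varepsilon\succ0$ and $2\le\xi\le3$ on $\mathcal B$. Since $\Phi_\varepsilon\le\Psi$ and $\Psi$ does not increase, $\theta$ never leaves $\mathcal B$ after $t_0$. By Appendix B, the solution converges to a stationary point $(\bar\theta,\bar v)$, and $\bar\theta$ is interior to $\mathcal B$.

The variable $v$ stays positive, and after $t_0$ it increases whenever $v^2<16$. Hence $\bar v>0$, and stationarity forces $\bar v^2=8\bar\xi$. It follows that $\nabla\Phi_\varepsilon(\bar\theta)=0$. So $\bar w^2=8\bar\xi$, and $\bar\theta$ is a strict local minimizer of $\Phi_\varepsilon$. Consequently $(\bar\theta,\bar v)$ is a strict local minimizer of $\Psi$. ∎

## E Proof of Lemma C.2

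Let $X$ be a PSD matrix of rank at most $k$ near $\bar X$, and put $E=X-X^\natural$. Through (6), its coefficients $a_1,a_2,a_4,a_5$ determine a unique $(\theta,v)$ near $(\bar\theta,\bar v)$. We must control the remaining coefficient $a_3$.

Let $M$ be the upper left $k\times k$ block of $X$, and let $B$ be its upper right block. At $\bar X$, the block $M$ is diagonal with entries $(1+\varepsilon\bar u)^2$, $1$ and $8\bar\xi/h^2\ge16/h^2$. Hence $M\succeq(10/h^2)I_k$ nearby. The rank constraint forces the lower right block of $X$ to equal $B^\top M^{-1}B$, so
$$ja_3=\operatorname{tr}(B^\top M^{-1}B).$$

Let $F$ and $\Gamma$ be the upper left and upper right blocks of $E^\perp$. Let $\Pi$ consist of the first $j$ columns of $I_k$. By the definition of $\mathcal V$,
$$M\Pi=(1+a_1)\Pi+F\Pi,\qquad B=a_2\Pi+\Gamma,\qquad\operatorname{tr}(\Pi^\top F\Pi)=\operatorname{tr}(\Pi^\top\Gamma)=0 .$$
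Put $s=a_2/(1+a_1)=\varepsilon x/(1+\varepsilon u)$, so that $|s|\le1/4$, and put $\Lambda=\Gamma-sF\Pi$. Then $B=sM\Pi+\Lambda$ and $\operatorname{tr}(\Pi^\top\Lambda)=0$. Expanding the trace gives
$$ja_3=js^2(1+a_1)+\zeta=j\varepsilon^2x^2+\zeta,\qquad\zeta:=\operatorname{tr}(\Lambda^\top M^{-1}\Lambda).$$
Since $\|\Lambda\|_F\le(2^{-1/2}+\frac14)\|E^\perp\|_F\le\|E^\perp\|_F$, we have $0\le\zeta\le h^2\|E^\perp\|_F^2/10$.

The bounds in Lemma C.1 give $3\xi-x^2\le4$. Therefore
$$j\Big(\frac{a_3}\varepsilon-3a_2\Big)^2=j\Big(\varepsilon(x^2-3\xi)+\frac\zeta{j\varepsilon}\Big)^2\ge j\varepsilon^2(x^2-3\xi)^2-8\zeta .$$
Substituting in (5), we obtain
$$\|\mathcal A(E)\|_2^2\ge j\varepsilon^2\Psi(\theta,v)+\tfrac15h^2\|E^\perp\|_F^2 .$$
If $X$ has training error at most that of $\bar X$, Lemma C.1 forces $(\theta,v)=(\bar\theta,\bar v)$ and $E^\perp=0$. Then $\zeta=0$ and $X=\bar X$. ∎

## F Proof of Theorem 5.1

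**The hard problem.** Consider linear equations in $x\in\{0,1\}^n$, each with at most three variables, coefficients $\pm1$ and an integer right-hand side. Such systems encode Boolean circuits without changing the number of solutions. Negation is $x_1+x_2=1$. Conjunction is encoded by
$$t_{10}+t_{11}=x_1,\qquad t_{00}+t_{01}=1-x_1,\qquad t_{01}+t_{11}=x_2,$$
which determine the four new bits uniquely and force $t_{11}=x_1x_2$.

By [15], a randomized polynomial-time algorithm that finds the solution whenever it is unique would give $\mathsf{NP}=\mathsf{RP}$. So suppose that the system has a unique solution $x^*$. We may assume $n\ge2k$.

**Moment matrices.** Put $R=2k$ and $x_S=\prod_{i\in S}x_i$. Let $y$ be a linear functional on the functions of degree at most $4R$ on $\{0,1\}^n$. Call $y$ *admissible* if $y(g\phi)=0$ for every equation $g=0$ of the system and every $\phi$ of degree below $4R$. Define
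$$M(y)=\big(y(x_Sx_T)\big)_{|S|,|T|\le2R},\qquad\mathcal L=\{M(y):y\text{ admissible},\ y(1)=0\}.$$
These matrices have size $d\le(n+1)^{2R}$, and we list the empty set first.

**Lemma F.1 (Singular value gap).** *There is a rational $c_k\in(0,1]$, depending only on $k$, such that $\sigma_{R+1}(M)\ge c_k\|M\|_F/d$ for every $M\in\mathcal L$.*

**The instance.** Set
$$\tau=\lceil12d^4/c_k^2\rceil^{-\lceil1/\gamma\rceil},\qquad D=\operatorname{diag}(1,\tau,\dots,\tau),\qquad z=(x^*_S)_S,\qquad X^\natural=Dzz^\top D .$$
Then $1\le\lambda\le2$. Let $\mathcal A(E)$ list all entries of the orthogonal projection of $E$ onto $(D\mathcal LD)^\perp$. This operator is rational and computable in polynomial time, and we may take $\beta=1$.

Every $M\in\mathcal L$ has a zero first diagonal entry, so $\|DMD\|_F\le\tau\|M\|_F$. By Lemma F.1,
$$\sigma_{R+1}(DMD)\ge\tau^2\sigma_{R+1}(M)\ge(c_k\tau/d)\|DMD\|_F .$$
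Let $E$ have rank at most $R$, and let $E'$ be its projection onto $D\mathcal LD$. Weyl's inequality gives $\sigma_{R+1}(E')\le\|\mathcal A(E)\|_2$. Hence $\|E\|_F\le(1+d/(c_k\tau))\|\mathcal A(E)\|_2$. Assumption 2.1 thus holds with $\alpha=c_k\tau/(2d)$, and $\kappa=1/\alpha$ is polynomial in $d$.

**The data and the warm start.** The affine space $\{M(y):y\text{ admissible},\ y(1)=1\}$ equals $zz^\top+\mathcal L$. Compute its element $M_1$ of least Frobenius norm by linear algebra. Then $\|M_1\|_F\le\|z\|^2\le d$, and $b:=\mathcal A(DM_1D)$ equals $\mathcal A(X^\natural)$.

Let $q$ be the first column of $M_1$. Its first entry is $1$. So $U_0=[Dq,\tau e_2,\dots,\tau e_k]$ has rank $k$, and $qq^\top-M_1$ has zero first row and column. It follows that
$$\|\mathcal A(U_0U_0^\top)-b\|_2\le\tau^2\big(\|qq^\top-M_1\|_F+\sqrt k\big)\le3d^2\tau^2=\frac{12d^4}{c_k^2}\,\alpha^2\le\kappa^\gamma\,\frac{\alpha\lambda}\kappa .$$

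Finally, $X^\natural_{\emptyset,\{i\}}=\tau x_i^*$ and $\lambda/\kappa\le2\alpha<\tau/2$. Rounding the first row of any matrix within distance $\lambda/\kappa$ of $X^\natural$ therefore reveals $x^*$. ∎

## G Proof of Lemma F.1

Let $M=M(y)\in\mathcal L$ be nonzero. Choose $S$ maximizing $|y(x_S)|(2R)^{-|S|}$ over $|S|\le4R$, and rescale so that $y(x_S)=1$. Then $S\ne\emptyset$ and $\|M\|_F\le d(2R)^{4R}$. Moreover, $|y(x_T)|\le1/(2R)$ for all $T\subsetneq S$. It suffices to bound $\sigma_{R+1}(M)$ below by a positive number depending only on $R$.

**Case $|S|>R$.** Take distinct subsets $S_0,\dots,S_R$ of $S$, each of size $\lfloor|S|/2\rfloor$. Consider the submatrix of $M$ with rows $S_i$ and columns $S\setminus S_i$. Its diagonal entries are $1$, and its other entries have modulus at most $1/(2R)$. Hence $\sigma_{R+1}(M)\ge1/2$.

**Case $|S|\le R$.** For a subcube $K$, call $|y(1_K)|$ its *mass*. There is a subcube of codimension at most $R$ that avoids $x^*$ and has mass at least $1/R$. If $x^*_S=0$, take $\{x_S=1\}$. Otherwise, $1-x_S$ is a sum of $|S|$ indicators of subcubes of codimension at most $R$ that avoid $x^*$. Since $y(1-x_S)=-1$, one of them has the required mass.

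Next, let $K$ be any subcube of codimension below $2R$ that avoids $x^*$ and has positive mass. By admissibility, the numbers $\pi_i=y(x_i1_K)/y(1_K)$ satisfy all the linear equations. They also agree with $K$ on its fixed coordinates.

Suppose every $\pi_i$ were at distance less than $1/3$ from $\{0,1\}$. Rounding would give a point of $K$ that violates each equation by an integer of modulus less than one. That point would be a solution in $K$, which is impossible. So some $i$ has $|\pi_i|\ge1/3$ and $|1-\pi_i|\ge1/3$. Splitting $K$ along $x_i$ gives two subcubes, each with at least a third of its mass.

After $R$ splits we have $R+1$ disjoint subcubes, each of codimension at most $2R$ and mass at least $3^{-R}/R$. Let the columns of $H$ be the monomial coefficient vectors of their indicators. Then $\|H\|^2\le(R+1)4^R$. By disjointness, $H^\top MH$ is diagonal, and the moduli of its diagonal entries are the masses. Therefore
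$$\sigma_{R+1}(M)\ge\frac{1}{R(R+1)12^R}.\qquad∎$$
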